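# Minimax Rates and the Optimal Degree of Homogeneous Differentiators in White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous homogeneous differentiators of arbitrary order are studied under Gaussian white noise of level $\varepsilon$. The signal starts at rest, its $n$-th derivative lies in the unit ball of $\mathcal L_q$, and the error in the $m$-th derivative is measured in $\mathcal L_p$, where $m<n$ and $1\le p,q<\infty$. For every homogeneity degree and any fixed stabilizing gains, the worst-case error under the best gain-scaling is determined up to constant factors as $\varepsilon\to0$. It matches the minimax rate over all estimators, causal or not, exactly when $p(m+1)<q(n+1)$ and the degree reaches an explicit threshold. If also $p>q$, this threshold is positive, and a differentiator with $n+1$ states beats every linear estimator by a power of $\varepsilon$. Two linear filters of order $O(\log\log(1/\varepsilon))$ extend rate optimality to $p(2m+1)<q(2n+1)$. For each $\iota>0$, one such design, tuned from the noise level alone, is minimax within a factor $O(\varepsilon^{-\iota})$ for all these $p,q$ and all integer smoothness orders up to $n$.

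## I. Introduction

Homogeneous differentiators connect the linear high-gain observer [3] with Levant's differentiator [4] and continue into positive homogeneity degrees [14], [15]. A designer must choose a degree and a scaling of the gains. The usual signal model, a uniform bound on one derivative, says little about the degree. Under bounded noise, tuned linear and sliding-mode differentiators have the same order of accuracy [3], [4]; see [5] for sharp limits in that setting. Under white noise, a linear recursive filter already has the optimal rate [6].

Voß, Moreno and Reger [1] measure noise, disturbance and error by integrals, using the homogeneous $\mathcal L_p$-gain of Zhang, Moreno and Reger [2]. For two states, they minimize an upper estimate of this gain over the scaling, and they suggest optimizing the degree and treating arbitrary order. The input norm that defines the gain changes with the degree, however. Comparing degrees requires a common criterion, and it requires lower bounds on the true error.

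Nonparametric statistics provides such a criterion: the worst-case $\mathcal L_p$-error over signals whose $n$-th derivative is bounded in $\mathcal L_q$. These signals may contain short, violent maneuvers. For $p>q$, linear estimators lose a power of the noise level [7], [8]. Wavelet shrinkage [8] and local window selection [9], [10] avoid this loss by examining the data at many scales. In the causal setting, Baby and Wang [11] reach the rate for $m=0$, $p=2$, $q=1$ from samples, up to logarithms. They restart a polynomial regression according to a wavelet test on stored data.

This article shows that a homogeneous differentiator of positive degree performs such a window selection through its own dynamics.

- Theorem 1 gives the exact error exponent for every degree, a scaling that attains it, and the threshold degree for minimax optimality. To our knowledge, no time-invariant filter of fixed dimension was previously known to attain the minimax rate on a Sobolev class where all linear estimators fail.
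- Theorem 2 adds two small linear filters and attains the minimax rate whenever $p(2m+1)<q(2n+1)$, the so-called regular zone.
- Theorem 3 removes the need to know the signal class, at the cost of an arbitrarily small power of $\varepsilon$.

Several ingredients are borrowed. Integrating the measurement, and splitting the noise accordingly, comes from filtering differentiators [12], [13]. Scaled Lyapunov functions serve as storage functions in [1], [2]. Convergence that is uniform in the initial state, for positive degree, is from [14].

Section II fixes the setting, and Section III bounds what linear and general estimators can achieve. Section IV poses the problem and constructs the storage function. Section V contains the three theorems and an example, and Section VI concludes.

## II. Preliminaries

### A. Signals and Risk

We observe
$$Y(t)=\int_0^t f(u)\,du+\varepsilon W(t),\qquad t\in[0,1],$$
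where $W$ is a standard Brownian motion and $\varepsilon>0$ is sufficiently small. Fix integers $0\le m<n$ and exponents $p,q\in[1,\infty)$. The class $\mathcal F_{n,q}$ consists of all $f$ with absolutely continuous $f^{(n-1)}$ and
$$f(0)=\dots=f^{(n-1)}(0)=0,\qquad \|f^{(n)}\|_q\le1 .$$
All signals are extended by zero to negative times, and $\Delta_u v(t)=v(t)-v(t-u)$.

An estimator $\hat f$ of $f^{(m)}$ is any measurable function of $t$ and the entire path $Y$. Its risk and the minimax risk are
$$R(\hat f)=\sup_{f\in\mathcal F_{n,q}}\big(\mathbb E\|\hat f-f^{(m)}\|_p^p\big)^{1/p},\qquad R^*=\inf_{\hat f}R(\hat f).$$
We abbreviate
$$b=n+1-\frac1q,\qquad s=n-m-\frac1q+\frac1p>0,\qquad \theta^*=\frac{2(n-m)}{2n+1}. \tag{1}$$

The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, may depend on $n,m,p,q$ and on fixed design parameters. They never depend on $\varepsilon$, $f$ or the gain-scaling.

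### B. Homogeneous Arbitrary-Order Differentiator

Let $d>-1/(n+1)$ and define the weights $r_i=1+id$, also for non-integer $i$. Write $\lceil v\rfloor^a=|v|^a\operatorname{sign}v$. For a continuous input $y$, the differentiator of degree $d$ with gain-scaling $L>0$ is
$$\dot x_i=-\alpha_iL^{i+1}\lceil x_0-y\rfloor^{r_{i+1}}+x_{i+1},\qquad i=0,\dots,n, \tag{2}$$
with $x_{n+1}:=0$ and $x(0)=0$.

The case $d=0$ is linear. Levant's discontinuous differentiator is the excluded endpoint $d=-1/(n+1)$. In [1] the last state has weight one, so the degree used there is $d/(1+nd)$. For two states, our range corresponds exactly to the interval $(-1,1)$ of [1].

Solutions exist globally by Peano's theorem and Lemma 2 below. For $d<0$ they may be non-unique, and the results hold for every measurable selection.

For $a,h>0$, the substitution
$$\tilde y(t)=\frac{y(ht)}a,\qquad \tilde x_i(t)=\frac{h^ix_i(ht)}a,\qquad \tilde L=Lha^d \tag{3}$$
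preserves the form of (2).

## III. Linear Estimators versus the Minimax Rate

The following bounds are of classical type [7], [8], [17]. We include proofs for the present class.

**Proposition 1 (Lower bounds).** *The minimax risk satisfies*
$$R^*\gtrsim\max\{\varepsilon^{\theta^*},\ \varepsilon^{s/(b-1/2)}\}. \tag{4}$$
*Every linear estimator $\hat f(t)=\int_0^1\mathcal K(t,u)\,dY(u)$, causal or not, satisfies*
$$R(\hat f)\gtrsim\varepsilon^{2s/(2s+2m+1)}. \tag{5}$$

*Proof.* If $\|f_1-f_2\|_2\le\varepsilon$, the corresponding laws of $Y$ have total variation distance below $1/2$. On any interval $I$ this gives
$$\sum_{j=1}^2\mathbb E_{f_j}\|\hat f-f_j^{(m)}\|_{p,I}^p\ge2^{-p}\|f_1^{(m)}-f_2^{(m)}\|_{p,I}^p. \tag{6}$$
Fix a smooth $\phi\ne0$ supported in $(0,1)$, with $|\phi^{(i)}|\le1$ for $0\le i\le n+1$.

Let $1/\tau=\lceil\varepsilon^{-2/(2n+1)}\rceil$. The signals $\sum_{0\le j<1/\tau}\omega_j\tau^n\phi'(t/\tau-j)$ with $\omega_j\in\{0,1\}$ have $|f^{(n)}|\le1$. Changing one $\omega_j$ changes the signal by at most $\tau^{n+1/2}\le\varepsilon$ in $\mathcal L_2$. Apply (6) on each subinterval, average over $\omega$ and sum. The result is $R^*\gtrsim\tau^{n-m}\asymp\varepsilon^{\theta^*}$.

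Next, for any $\tau\in(0,1]$ consider the single maneuver $f_\tau(t)=\frac{d}{dt}[\tau^b\phi(t/\tau)]$. With $c_\phi=\|\phi^{(m+1)}\|_p$,
$$f_\tau\in\mathcal F_{n,q},\qquad \|f_\tau\|_2\le\tau^{b-1/2},\qquad \|f_\tau^{(m)}\|_p=c_\phi\tau^s. \tag{7}$$
Comparing $f_\tau$ with zero in (6) yields
$$R^*\gtrsim\tau^s\quad\text{whenever }\tau^{b-1/2}\le\varepsilon, \tag{8}$$
which completes (4).

For a linear estimator with finite risk $R$, put $\sigma(t)=\|\mathcal K(t,\cdot)\|_2$. The signal $f=0$ gives $\varepsilon\|\sigma\|_p\lesssim R$. Let $1/\tau=\lceil\varepsilon^{-1/(s+m+1/2)}\rceil$. One of the subintervals $I$ of length $\tau$ satisfies $\|\sigma\|_{p,I}\le\tau^{1/p}\|\sigma\|_p$.

Translate $f_\tau$ to $I$. Then $|\mathbb E\hat f|\le\sigma\tau^{b-1/2}$, and Jensen's inequality gives
$$R\ge c_\phi\tau^s-C\tau^{s+m+1/2}R/\varepsilon\ge c_\phi\tau^s-CR .$$
This proves (5). ∎

## IV. Problem Statement

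Feed (2) with $y=Y$ and use $x_{m+1}$ to estimate $f^{(m)}$. Denote its risk by $R(d,L)$. As in [1], the $\alpha_i$ are fixed and $L$ is tuned. We seek the order of $\inf_LR(d,L)$ and the degrees for which it equals the order of $R^*$.

### A. Lyapunov Function

All error systems below have the form
$$\dot z_i=-\alpha_i\lceil z_0-\nu\rfloor^{r_{i+1}}+z_{i+1}+w_i,\qquad i=0,\dots,n,\quad z_{n+1}:=0. \tag{9}$$
Homogeneity refers to the dilations $z_i\mapsto\lambda^{r_i}z_i$, $\nu\mapsto\lambda\nu$.

**Assumption 1 (Stabilizing gains).** For $\nu=0$ and $w=0$, system (9) has a positive definite, homogeneous $C^1$ Lyapunov function with negative definite derivative.

By Rosier's converse theorem [16], this is equivalent to asymptotic stability. Stabilizing gains exist for every $n$ and every $d>-1/(n+1)$ [15, Theorem 1 with $d_0=d_\infty$]; see also [14]. Assumption 1 is in force from now on.

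Let $\rho$ be the power of the Lyapunov function that is homogeneous of degree one. It is $C^1$ away from zero and satisfies $|z_i|\le C\rho^{r_i}$ and $|\partial_i\rho|\le C\rho^{1-r_i}$.

**Lemma 1.** *Along (9), almost everywhere on $\{z\ne0\}$,*
$$\dot\rho\le-c\rho^{1+d}+C\sum_{i=0}^n\rho^{1-r_i}\big(|\nu|^{r_{i+1}}+|w_i|\big).$$

*Proof.* The gradient bound accounts for $w$, so let $w=0$. Both sides are then homogeneous of degree $1+d$ in $(z,\nu)$, and we may take $\rho=1$. By compactness, $\dot\rho\le-c$ whenever $|\nu|\le c_0$, for some $c_0>0$. For $|\nu|>c_0$, we have $\dot\rho+c\le C\sum_i|\nu|^{r_{i+1}}$. ∎

**Lemma 2 (Comparison with polynomials).** *Let $L=1$. Suppose that $|y-\pi|\le a$ on $[t-\tau,t]$ for a polynomial $\pi$ of degree at most $n$, and put $z_i=x_i-\pi^{(i)}$. Then*
$$\rho(z(t))\le\max\{Ca,\psi(\tau)\},$$
*where $\psi\ge0$ solves $\dot\psi=-c\psi^{1+d}$ with $\psi(0)=\rho(z(t-\tau))$. If $d>0$, then regardless of the state at time $t-\tau$,*
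$$\rho(z(t))\le C(a+\tau^{-1/d}). \tag{10}$$

*Proof.* The vector $z$ solves (9) with $\nu=y-\pi$ and $w=0$. The sum in Lemma 1 is at most $\rho^{1+d}\sum_i(a/\rho)^{r_{i+1}}$. Hence $\dot\rho\le-c\rho^{1+d}$, with a smaller $c$, while $\rho>Ca$. Scalar comparison gives the first claim. For $d>0$, we have $\psi(\tau)\le(cd\tau)^{-1/d}$. ∎

Bound (10) holds for all windows $\tau$ at once. This is the property that the procedures of [9], [10] obtain by explicitly comparing estimates from different windows.

### B. Normalization and Storage Function

Associate with $L$ the time scale $h$ defined by
$$L=\varepsilon^{-d}h^{-1-d/2}. \tag{11}$$
Since $1+d/2>0$, this is a decreasing bijection of $(0,\infty)$.

Apply (3) with $a=\varepsilon\sqrt h$. In the resulting *normalized variables*, the gain-scaling and noise level are one, the horizon is $T=1/h$, and the signal is $\sqrt h\,f(ht)/\varepsilon$. We drop the tildes and put
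$$\langle v\rangle_p=\Big(\frac1T\,\mathbb E\int_0^T|v|^p\,dt\Big)^{1/p}.$$
A normalized error $v$ in the $m$-th derivative corresponds to the original error norm $\varepsilon h^{-m-1/2}\langle v\rangle_p$.

In normalized variables, define
$$\bar W(t)=\int_{t-1}^tW(u)\,du,\qquad M(t)=1+\sup_{0\le u\le1}|\Delta_uW(t)| .$$
Every moment of $M(t)$ is bounded uniformly in $t$. Set
$$z_0=x_0-\int_0^tf-\bar W,\qquad z_i=x_i-f^{(i-1)}\quad(1\le i\le n),$$
and $\bar\rho=\max\{1,\rho(z)\}$.

**Lemma 3 (Dissipation inequality).** *For every $P\ge r_{n+1}$ there are constants $C\ge c>0$ and $A>0$ such that, almost everywhere,*
$$\frac d{dt}\bar\rho^{\,P-d}\le-c\bar\rho^{\,P}+CM^A+C\bar\rho^{\,P-r_{n+1}}|f^{(n)}|. \tag{12}$$

*Proof.* The vector $z$ solves (9) with $z(0)=0$, $\nu=W-\bar W$, $w_0=-\Delta_1W$ and $w_n=-f^{(n)}$. The other $w_i$ vanish, and $|\nu|,|w_0|\le M$.

On $\{\rho>1\}$, multiply Lemma 1 by $(P-d)\rho^{P-d-1}$, noting that $P-d\ge r_n>0$. Each noise term is bounded by a multiple of $\rho^{P-r_{i+1}}M^{A_0}$ for a fixed $A_0$.

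If $\rho^{r_{i+1}}\ge KM^{A_0}$, this quantity is at most $\rho^P/K$, and it is absorbed for large $K$. Otherwise it is at most $(KM^{A_0})^{P/r_{i+1}}M^{A_0}$.

On $\{\rho\le1\}$, the left side of (12) vanishes almost everywhere and the right side is non-negative. ∎

## V. Risk of the Differentiator

Put $\kappa=1+bd$, which is positive because $0<b<n+1$.

### A. Estimation with Fixed Parameters

**Proposition 2 (Two-sided bounds).** *Let $h$ and $L$ be related by (11). There is a constant $h_0>0$ such that:*

*(a) if $pr_{m+1}\ge qr_{n+1}$ and $h\le1$, then $R(d,L)\lesssim\varepsilon h^{-m-1/2}+L^{-s/\kappa}$;*

*(b) for all $L>0$, $R(d,L)\gtrsim\min\{1,L^{-s/\kappa}\}$;*

*(c) if $h\le h_0$, then $R(d,L)\gtrsim\varepsilon h^{-m-1/2}$.*

*Proof.* (a) Work in normalized variables, where $\|f^{(n)}\|_{q,[0,T]}\le B:=h^{b-1/2}/\varepsilon$. Take $P=pr_{m+1}$ and
$$X=\sup_{[0,T]}\bar\rho^{\,P-d}+\int_0^T\bar\rho^{\,P}dt .$$
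Write $\bar\rho^{\,P-r_{n+1}}=\bar\rho^{\,P(1-1/q)}\,\bar\rho^{\,P/q-r_{n+1}}$. The last exponent is non-negative by hypothesis. Apply Hölder's inequality to the first factor and bound the second by its supremum:
$$\int_0^T\bar\rho^{\,P-r_{n+1}}|f^{(n)}|\,dt\le BX^{1-\frac1q+\frac{P/q-r_{n+1}}{P-d}}=BX^{1-\frac{\kappa}{P-d}} .$$

Since $X$ is finite on every path, integration of (12) and Young's inequality give
$$X\lesssim1+\int_0^TM^Adt+B^{(P-d)/\kappa}.$$
Now use $|z_{m+1}|^p\lesssim\bar\rho^{\,P}$, $T\ge1$ and $(P-d)/p=\kappa-sd$. Taking expectations,
$$R(d,L)\lesssim\varepsilon h^{-m-1/2}\big(1+h^{1/p}B^{1-sd/\kappa}\big).$$
After multiplying out, the second term equals $h^sB^{-sd/\kappa}=(h^{1+d/2}\varepsilon^d)^{s/\kappa}=L^{-s/\kappa}$.

(b) In the original variables, let $\tau=\min\{1,(c_1/L)^{1/\kappa}\}$ with a small constant $c_1$. If $\tau^{b-1/2}\le\varepsilon$, apply (8).

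Otherwise $\varepsilon\sqrt\tau<\tau^b$. Under the signal $f_\tau$, we then have $|Y|\le2\tau^b$ on $[0,\tau]$ with probability at least $\mathbb P(\sup_{[0,1]}|W|\le1)>0$. On this event, rescale time by $L$ and apply Lemma 2 with $\pi=0$ and zero initial state. On $[0,\tau]$ we obtain
$$|x_{m+1}|\le CL^{m+1}\tau^{br_{m+1}}=C(L\tau^\kappa)^{m+1}\tau^{b-m-1}.$$
Thus $\|x_{m+1}\|_{p,[0,\tau]}\le Cc_1^{m+1}\tau^s\le c_\phi\tau^s/2$ for small $c_1$. By (7), the error on this event is at least $c_\phi\tau^s/2$.

(c) Take $f=0$ in normalized variables. We show that the noise imitates a polynomial during a fixed fraction of the time, and that the differentiator follows it.

Use (12) with $P=r_{n+1}$, and let $v$ solve $\frac d{dt}v^{P-d}=-cv^P+CM^A$ with $v(0)=1$. Then $v$ is adapted to $W$, $\bar\rho\le v$, and $\mathbb E\int_0^Tv^Pdt\lesssim T$. By Markov's inequality, there is a constant $K$ such that the events $\mathcal A_t=\{v(t)+M(t)\le K\}$ satisfy
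$$\int_0^T\mathbb P(\mathcal A_t^c)\,dt\le T/4 .$$

For constants $\Lambda$ and $\ell$ chosen next, define
$$\pi(u)=W(t)+\Lambda\frac{(u-t)^{m+1}}{(m+1)!},\qquad \mathcal B_t=\Big\{\sup_{[t,t+\ell]}|W-\pi|\le1\Big\}.$$
On $\mathcal A_t$, the differences $x_i(t)-\pi^{(i)}(t)$ are bounded in terms of $K$ and $\Lambda$. The function $\psi$ of Lemma 2 tends to zero. Hence, for $\ell=\ell(K,\Lambda)$ large enough,
$$|x_{m+1}(t+\ell)-\Lambda|\le C_0\quad\text{on }\mathcal A_t\cap\mathcal B_t,$$
where $C_0$ does not depend on $\Lambda$. Choose $\Lambda=C_0+1$.

The event $\mathcal B_t$ is independent of $\mathcal A_t$. Its probability does not depend on $t$ and is positive, since Wiener measure has full support. For $T\ge\max\{1,2\ell\}$,
$$\mathbb E\int_0^T|x_{m+1}|^pdt\ge\mathbb P(\mathcal B_0)\,(T-\ell-T/4)\gtrsim T .$$
Returning to the original variables proves (c). ∎

### B. Minimization over Scaling and Degree

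Define
$$\theta(d)=\frac{2s\,(1+(m+1)d)}{s(2+d)+(2m+1)(1+bd)},\qquad \bar\theta(d)=\min\{\theta(d),\theta^*\}. \tag{13}$$

**Theorem 1 (Exact exponent and optimal degree).** *Let $0\le m<n$, $p,q\in[1,\infty)$ and $d>-1/(n+1)$, and fix gains satisfying Assumption 1. As $\varepsilon\to0$,*
$$\inf_{L>0}R(d,L)\asymp\varepsilon^{\bar\theta(d)} .$$
*This order is attained by the scaling $L^*$ given by (11) with $h^*=\varepsilon^{2(1-\bar\theta(d))/(2m+1)}$.*

*The function $\theta$ is strictly increasing. Moreover, $\inf_LR(d,L)\asymp R^*$ if and only if*
$$p(m+1)<q(n+1)\quad\text{and}\quad d\ge d^*:=\frac{p-q}{q(n+1)-p(m+1)} . \tag{14}$$
*If $p>q$, every degree $d>0$ beats all linear estimators by a power of $\varepsilon$.*

*Proof.* The derivative of (13) has numerator $2s(2m+1)/p>0$. Furthermore,
$$(2n+1)s\,r_{m+1}-(n-m)\big[s(2+d)+(2m+1)\kappa\big]=(2m+1)\Big(\frac{r_{n+1}}p-\frac{r_{m+1}}q\Big).$$
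Therefore $\theta(d)-\theta^*$ has the sign of $qr_{n+1}-pr_{m+1}$.

Suppose first that $pr_{m+1}\ge qr_{n+1}$, so that $\bar\theta=\theta=\theta(d)<1$. Formula (13) is equivalent to
$$d+\frac{(2+d)(1-\theta)}{2m+1}=\frac{\theta\kappa}s .$$
Consequently $\varepsilon(h^*)^{-m-1/2}=(L^*)^{-s/\kappa}=\varepsilon^\theta$, and $h^*\to0$. Proposition 2(a) gives the upper bound. The lower bound follows from part (b) for $L\le L^*$ and from part (c) for $L\ge L^*$.

Suppose next that $pr_{m+1}<qr_{n+1}$. Raising $p$ to $qr_{n+1}/r_{m+1}$ can only increase the risk, and at that value the first case gives $R(d,L^*)\lesssim\varepsilon^{\theta^*}$. The lower bound is (4).

Thus $pr_{m+1}\le qr_{n+1}$ implies $\inf_LR(d,L)\asymp R^*\asymp\varepsilon^{\theta^*}$. If this inequality fails, any larger degree has a strictly larger exponent $\bar\theta$, so degree $d$ is not minimax. Because $r_{n+1}/r_{m+1}<(n+1)/(m+1)$, the inequality is equivalent to (14).

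Finally, $\theta(0)$ is the exponent in (5). If $p>q$, then $\theta(0)<\theta^*$, and hence $\bar\theta(d)>\theta(0)$ for all $d>0$. ∎

**Remark 1 (Sign of the degree).** For $p=q$ we have $d^*=0$, so every negative degree loses a power of $\varepsilon$ to the high-gain observer. Under the traditional assumption $|f^{(n)}|\le1$, all degrees have the same rate. Indeed, this class lies in $\mathcal F_{n,q}$ for arbitrarily large $q$, and it contains the signals that gave the first bound in (4).

### C. Extension by Linear Filters

When $p(m+1)\ge q(n+1)$, Theorem 1 shows that no degree suffices. Integration attenuates short maneuvers too much. We therefore replace the integrator by a filter that attenuates them less, and compensate at the output.

Let $d>0$, fix $\eta\in(0,1/6)$ and put $\beta=1/2+3\eta$. Define
$$\lambda_0=2,\qquad\lambda_{j+1}=\lambda_j^{(1-2\eta)/(1-4\eta)},\qquad g_j=\lambda_j^{1/2-\eta}.$$
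Let $J$ be the first index with $\log\lambda_J\ge\log^2(1/\varepsilon)$, so that $J=O(\log\log(1/\varepsilon))$. With Laplace variable $\zeta$, set
$$g(t)=\sum_{j=0}^Jg_je^{-\lambda_jt}\ \ (t\ge0),\qquad G(\zeta)=\sum_{j=0}^J\frac{g_j}{\zeta+\lambda_j},\qquad H(\zeta)=\frac1{G(\zeta)}-\frac\zeta{g(0)} .$$

The *extended differentiator* with time scale $h\le1$ consists of (2), the scaling (11), and
$$y(t)=\int_0^tg\Big(\frac{t-u}h\Big)dY(u),\qquad \hat f=\frac1h\,H\Big(h\frac d{dt}\Big)x_m . \tag{15}$$
Both filters start at rest. In normalized variables, (15) reads $y=g*dY$ and $\hat f=Hx_m$. The constants below do not depend on $J$.

**Lemma 4 (Properties of the filters).**

*(i) $\|g\|_1\le C$ and $\|\Delta_ug\|_1\le C\sqrt u$ for all $u>0$.*

*(ii) Every moment of $\sup_{[t-1,t]}|g*dW|$ is bounded uniformly in $t$.*

*(iii) $H$ is proper, stable and of order $J$. If $\langle e\rangle_p\le S$ and $\langle\Delta_ue\rangle_p\le Su^\beta$ for all $u>0$, then $\langle He\rangle_p\le CS$.*

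*Proof.* Every negative power of $\lambda_j$ is summable over $j$.

(i) We have $\|g\|_1=\sum_j\lambda_j^{-1/2-\eta}$. Since $g$ decreases on $[0,\infty)$,
$$\|\Delta_ug\|_1=2\int_0^ug\le2\sum_jg_j\min\{u,\lambda_j^{-1}\}\le2\sqrt u\sum_j\lambda_j^{-\eta}.$$

(ii) The $j$-th summand of $g*dW$ has the law of $\lambda_j^{-\eta}O(\lambda_j\,\cdot)$, where $O$ is the unit-rate Ornstein–Uhlenbeck process started at zero. The supremum of $|O|$ over a unit interval has uniformly bounded moments. Cover an interval of length $\lambda_j$ by at most $2\lambda_j$ unit intervals. The supremum of the $j$-th summand over $[t-1,t]$ then has $\mathcal L_A(\mathbb P)$-norm at most $C_A\lambda_j^{1/A-\eta}$. These bounds are summable for every $A\ge2/\eta$.

(iii) Between consecutive poles, $G$ decreases from $+\infty$ to $-\infty$. Its $J$ zeros are therefore simple and equal to $-\mu_j$, with $\lambda_{j-1}<\mu_j<\lambda_j$. Partial fractions give
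$$\frac1{\zeta G(\zeta)}=\frac1{g(0)}+\frac1{G(0)\zeta}+\sum_{j=1}^J\frac{\gamma_j}{\zeta+\mu_j},\qquad\gamma_j=\frac{-1}{\mu_jG'(-\mu_j)}>0 .$$
Hence $H(\zeta)=1/G(0)+\sum_j\gamma_j\zeta/(\zeta+\mu_j)$, where $1/G(0)\le2$.

Evaluate the expansion at $\zeta=\mu_j$ and use $g_{j-1}=\lambda_j^{1/2-2\eta}$ to obtain
$$\gamma_j\le\frac2{G(\mu_j)}\le\frac{4\mu_j}{g_{j-1}}\le4\mu_j^{1/2+2\eta}.$$
The filter $\zeta/(\zeta+\mu)$ maps $e$ to $\mu\int_0^\infty \exp(-\mu u)\,\Delta_ue\,du$, whose norm is at most $S\mu^{-\beta}$. Therefore $\langle He\rangle_p\le2S+4S\sum_j\mu_j^{-\eta}\le CS$. ∎

**Proposition 3 (Error of the extended differentiator).** *Let $m<k\le n$ and $\vartheta=r_{m+\beta}/r_{k+1/2}$, and assume $p\vartheta<q$. Suppose that $f=f_1+f_2$, where $f_1\in D\,\mathcal F_{k,q}$ with $D\le\varepsilon^{-3}$, and $|g(\cdot/h)*f_2|\lesssim\varepsilon\sqrt h$ on $[0,1]$. Then*
$$\big(\mathbb E\|\hat f-f_1^{(m)}\|_p^p\big)^{1/p}\lesssim\varepsilon h^{-m-1/2}\Big(1+\frac{Dh^{k+1/2}}\varepsilon\Big)^{\vartheta}.$$

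*Proof.* Use normalized variables, in which $\langle f_1^{(k)}\rangle_q\le B:=Dh^{k+1/2}/\varepsilon$. Write $y=F+\xi$ with $F=g*f_1$. By Lemma 4(ii) and the hypothesis on $f_2$, all moments of $N(t)=\sup_{[t-1,t]}|\xi|$ are uniformly bounded.

*Step 1: pointwise error.* Let $\pi_t$ be the Taylor polynomial of degree $k$ of $F$ at $t$. On $[t-\tau,t]$,
$$|F-\pi_t|\le\Omega_\tau(t):=\tau^{k-1}\int_0^\tau|\Delta_uF^{(k)}(t)|\,du .$$
Since $\Delta_uF^{(k)}=(\Delta_ug)*f_1^{(k)}$, Lemma 4(i) gives
$$\langle\Omega_\tau\rangle_q\lesssim B\tau^{k+1/2}. \tag{16}$$

Apply (10) with the polynomial $\pi_t$ for every $\tau\le1$. This yields $|x_i-F^{(i)}|\lesssim\varrho^{r_i}$ for $0\le i\le k$, where
$$\varrho=N+\inf_{0<\tau\le1}\big(\tau^{-1/d}+\Omega_\tau\big).$$
Put $e=x_m-F^{(m)}$. Its derivative is $\dot e=-\alpha_m\lceil x_0-F-\xi\rfloor^{r_{m+1}}+x_{m+1}-F^{(m+1)}$. Hence
$$|e|\lesssim\varrho^{r_m},\qquad|\dot e|\lesssim\varrho^{r_{m+1}}. \tag{17}$$

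*Step 2: distribution of $\varrho$.* For $v\ge1$, choose $\tau=v^{-d}$. Then $\varrho-N>2v$ implies $\Omega_\tau>v$. By (16) and Chebyshev's inequality, this occurs on a fraction of $[0,T]$ that is at most $C(Bv^{-r_{k+1/2}})^q$.

The exponent $P=\max\{pr_{m+\beta},r_{m+1}\}$ is smaller than $qr_{k+1/2}$. Integrating the tail bound therefore gives
$$\langle\varrho\rangle_P\lesssim\Theta:=(1+B)^{1/r_{k+1/2}}.$$

*Step 3: output filter.* By (17) and Minkowski's inequality,
$$\langle e\rangle_{P/r_m}+\langle\Delta_ue\rangle_{P/r_m}\lesssim\Theta^{r_m},\qquad\langle\Delta_ue\rangle_{P/r_{m+1}}\lesssim u\,\Theta^{r_{m+1}} .$$
We have $r_{m+\beta}=(1-\beta)r_m+\beta r_{m+1}$ and $p\le P/r_{m+\beta}$. Hölder's inequality thus yields $\langle\Delta_ue\rangle_p\lesssim u^\beta\Theta^{r_{m+\beta}}$. By Lemma 4(iii), $\langle He\rangle_p\lesssim(1+B)^\vartheta$.

Since $HG=1-\zeta G/g(0)$, the total error is
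$$\hat f-f_1^{(m)}=He-\frac{g*f_1^{(m+1)}}{g(0)} .$$
Here $\|g\|_p\le g(0)^{1-1/p}\|g\|_1^{1/p}$ and $\|f_1^{(m+1)}\|_{1,[0,T]}\le T^{k-m}B\le\varepsilon^{-4}$. The last term therefore has norm at most $Cg(0)^{-1/p}\varepsilon^{-4}$. This is bounded, because $\log g(0)\ge\frac13\log^2(1/\varepsilon)$. Returning to the original variables completes the proof. ∎

**Theorem 2 (The whole regular zone).** *Let $0\le m<n$ and $p,q\in[1,\infty)$ satisfy $p(2m+1)<q(2n+1)$. Fix $\eta$ sufficiently small, $d$ sufficiently large, and gains satisfying Assumption 1. Then the extended differentiator with $h=\varepsilon^{2/(2n+1)}$ satisfies*
$$R(\hat f)\asymp R^*\asymp\varepsilon^{\theta^*}.$$
*It is causal and time-invariant, and it has $n+2J+2=O(\log\log(1/\varepsilon))$ states.*

*Proof.* For $k=n$, we have $\vartheta\to(2m+1)/(2n+1)$ as $\eta\to0$ and $d\to\infty$. We may therefore arrange $p\vartheta<q$. Apply Proposition 3 with $D=1$ and $f_2=0$. The lower bound is (4). ∎

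If $p(2m+1)>q(2n+1)$, the second bound in (4) shows that no estimator has the rate $\varepsilon^{\theta^*}$. The next result covers this range and the boundary as well.

**Theorem 3 (One design for all classes).** *For every $n\ge1$ and $\iota>0$ there are $d$ and $\eta$ with the following property. Fix gains satisfying Assumption 1 and run the extended differentiator with $h=1$, that is, $L=\varepsilon^{-d}$. For all integers $0\le m<k\le n$ and all $p,q\in[1,\infty)$, its output $\hat f=Hx_m$ satisfies*
$$R(\hat f)\lesssim\varepsilon^{-\iota}R^*\qquad(\varepsilon\to0),$$
*where both risks refer to $\mathcal F_{k,q}$. The implicit constant may depend on $p$ and $q$; the design does not.*

*Proof.* Let $\omega=\min\{\iota,1\}/(2n+1)$. Choose $d$ and $\eta$ such that, for all $m<k\le n$,
$$\vartheta<\vartheta_1:=\frac{2m+1}{2k+1}+\omega<1 .$$
In this proof, (1) and (4) are read with $k$ in place of $n$.

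If $q\ge p\vartheta_1$, Proposition 3 with $f_2=0$ gives $R(\hat f)\lesssim\varepsilon^{1-\vartheta_1}=\varepsilon^{\theta^*-\omega}$. The claim follows from (4).

Otherwise $q<\bar q:=p\vartheta_1<p$, and we treat the finest scales of $f$ as noise. Put $\tau=\varepsilon^{1/(b-1/2)}\ge\varepsilon^2$. Take a bounded function $\chi$, supported on $[0,1]$, with integral one and vanishing moments of orders $1,\dots,k$. Set
$$\chi_\tau=\chi(\cdot/\tau)/\tau,\qquad f_1=\chi_\tau*f,\qquad f_2=f-f_1 .$$

Taylor's formula gives $|f_2^{(m)}(t)|\lesssim\tau^{k-m-1}\int_{t-\tau}^t|f^{(k)}|$. By Young's convolution inequality,
$$\|f_2^{(m)}\|_p\lesssim\tau^s,\qquad\|f_1^{(k)}\|_{\bar q}\le D:=C\tau^{1/\bar q-1/q}\le\varepsilon^{-3}.$$

Let $F=g*f$, so that $g*f_2=F-\chi_\tau*F$. Let $a$ be the mean of $F^{(k)}$ on $I=[t-\tau,t]$. Convolution with $\chi_\tau$ reproduces polynomials of degree $k$. Hence
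$$|g*f_2(t)|\lesssim\tau^{k-1}\int_I|F^{(k)}-a|\le2\tau^{k-2}\int_0^\tau\|\Delta_uF^{(k)}\|_{1,I}\,du\lesssim\tau^{k+1/2-1/q}=\varepsilon,$$
where the last estimate uses Hölder's inequality and Lemma 4(i).

Proposition 3 now applies with $\bar q$ in place of $q$. It gives
$$R(\hat f)\lesssim\tau^s+\varepsilon\,\tau^{(1/\bar q-k-1/2)\vartheta_1}=\tau^s+\tau^{s-(k+1/2)\omega}\le2\varepsilon^{-\iota}\tau^s .$$
By (4), $\tau^s\lesssim R^*$. ∎

### D. Evaluation for an Example

Take $n=2$ and $p=2$. With $d=1$ and $L=\varepsilon^{-8/5}$, system (2) becomes
$$\begin{aligned}
\dot x_0&=-\alpha_0L\lceil x_0-Y\rfloor^2+x_1,\\
\dot x_1&=-\alpha_1L^2\lceil x_0-Y\rfloor^3+x_2,\\
\dot x_2&=-\alpha_2L^3\lceil x_0-Y\rfloor^4 .
\end{aligned}$$
By Theorem 1, $x_1$ estimates the position $f$ at the minimax rate when the acceleration is bounded only in $\mathcal L_1$. Likewise, $x_2$ estimates the velocity at the minimax rate when the acceleration is bounded in $\mathcal L_{3/2}$. By (5), no linear estimator achieves either rate. This includes non-causal Kalman smoothers with any data-independent tuning.

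The table lists the exponents $\bar\theta(d)$ from (13). Larger values are better.

| $m$ | $q$ | $d=-1/4$ | $d=0$ (best linear) | $d=1$ | minimax |
|---|---|---|---|---|---|
| 1 | 2 | 8/23 | 2/5 | 2/5 | 2/5 |
| 1 | 3/2 | 4/13 | 5/14 | 2/5 | 2/5 |
| 0 | 1 | 18/25 | 3/4 | 4/5 | 4/5 |
| 1 | 5/4 | 28/103 | 7/22 | 14/39 | 2/5 |

In the last row, no degree is minimax without the additional filters. The rate is attained by Theorem 2.

## VI. Conclusions

For signals with an integral bound on the $n$-th derivative, the homogeneity degree determines the power of the noise level that a differentiator can achieve. We have computed this power for every continuous homogeneous differentiator (2) with fixed stabilizing gains and optimal scaling, and we have characterized the minimax degrees by (14). Positive degrees, known for fast convergence from large initial errors, also adapt to the local smoothness of the signal. With two filters of doubly logarithmic order, they attain the minimax rate in the whole regular zone.

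The results concern rates, continuous-time observation and signals that start at rest. Sharp constants and sampled implementations are not treated. For $p(2m+1)\ge q(2n+1)$, the loss $\varepsilon^{-\iota}$ in Theorem 3 remains to be removed.
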